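# Primal–Dual Stochastic Mirror Descent with Rare Evaluations of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex minimization on a compact convex set subject to $m$ convex inequality constraints is considered. The objective and each constraint have bounded unbiased stochastic subgradients, and the vector of constraint values can be evaluated exactly. To reach accuracy $\varepsilon$ with probability $1-\sigma$, switching mirror descent uses $O(\varepsilon^{-2}\ln(1/\sigma))$ stochastic subgradients and equally many evaluations. For an arbitrary norm and proximity function, a method is constructed that needs only $\varepsilon^{-2/3}$ evaluations, up to logarithmic factors. Its number of subgradients keeps the same order, with no additional logarithm and no dependence on $m$ or on the Lagrange multipliers. The method also returns multipliers with duality gap at most $\varepsilon$. For Euclidean problems of high dimension with sufficiently many constraints, the exponent $2/3$ is optimal. For such problems, when the noise may depend on the history, the price of a smaller budget of $H$ evaluations is shown to be $m/(\varepsilon H)^2$ subgradients, up to logarithmic factors in both counts.

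**Keywords:** mirror descent, stochastic optimization, functional constraints, oracle complexity, large deviations, duality gap.

## 1. INTRODUCTION

The mirror descent method and the lower bounds that it attains originate in [1]. Bayandina, Gasnikov, Gasnikova, and Matsievskii [2] analyzed a stochastic version that switches between the objective and the constraint. Their main theorem gives an $\varepsilon$-solution with probability $1-\sigma$ after $O(\varepsilon^{-2}\ln(1/\sigma))$ steps, whatever the size of the dual solution. Adaptive and stochastic primal–dual versions followed in [3, 4].

These methods evaluate the constraint at every step. For $g=\max_{l\le m}g_l$ with large $m$, this is the expensive part: a stochastic subgradient involves one function, whereas the switching test involves all of them. We show that about $\varepsilon^{-2/3}$ evaluations suffice, with the same order of the number of subgradients and in the same geometric generality as in [2].

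The exponent $2/3$ is known for minimizing a maximum of convex functions [5–7]. Those results concern the Euclidean space and the simplex, use exact values of individual functions between the full evaluations, and have additional logarithmic factors in the term $\varepsilon^{-2}$. Our method has none of these restrictions. We also determine what happens below $\varepsilon^{-2/3}$ evaluations when the number of constraints is huge. This gives a polynomial gain over the bounds known to us even in the Euclidean case (Example 2).

Section 2 presents the method and the main theorem. Section 3 treats the duality gap. Section 4 gives upper and lower bounds for smaller numbers of evaluations. Section 5 contains a comparison with earlier work and two examples.

## 2. MIRROR DESCENT WITH RARE EVALUATIONS OF THE CONSTRAINTS

Let $Q\subset\mathbb R^n$ be compact and convex, and let $f,g_1,\dots,g_m$ be convex on $Q$. We assume that the problem

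$$f(x)\to\min_{x\in Q,\ g(x)\le0},\qquad g(x)=\max_{l=1,\dots,m}g_l(x),\tag{1}$$

has a solution $x_*$, and we write $f_*=f(x_*)$. Slater's condition is not assumed. As in [2], a random point $\bar x\in Q$ is an $(\varepsilon_f,\varepsilon_g,\sigma)$-solution if, with probability at least $1-\sigma$,

$$f(\bar x)-f_*\le\varepsilon_f=\frac{M_f}{M_g}\varepsilon_g,\qquad g(\bar x)\le\varepsilon_g.\tag{2}$$

Two operations are available at any point $x\in Q$. An *evaluation* returns the vector $(g_1(x),\dots,g_m(x))$. A *call* returns a stochastic subgradient $\nabla\phi(x,\xi)$ of one chosen function $\phi\in\{f,g_1,\dots,g_m\}$. We assume that

$$E[\nabla\phi(x,\xi)\mid\text{past}]=\nabla\phi(x),\qquad \|\nabla f(x,\xi)\|_*\le M_f,\qquad\|\nabla g_l(x,\xi)\|_*\le M_g.\tag{3}$$

Here $\nabla\phi(x)$ is a fixed subgradient, and $\|\cdot\|_*$ is dual to an arbitrary norm $\|\cdot\|$. The past includes the query and all earlier random choices of the method. For $m=1$ and independent $\xi$, these are the assumptions of the large deviation bound in [2, Theorem 1].

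Let $d$ be a proximity function, that is, a continuous function that is 1-strongly convex on $Q$ with respect to $\|\cdot\|$ and has a continuous selection of subgradients where they exist. Put

$$V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\qquad \operatorname{Mirr}_x(v)=\arg\min_{y\in Q}\{\langle v,y\rangle+V_x(y)\}.$$

Let $x^1=\arg\min_Qd$, let $R^2=\max_{u\in Q}V_{x^1}(u)$, and let $D\le2\sqrt2R$ be the diameter of $Q$. We take $\sigma\le1/2$ and $\varepsilon_g\le M_gD$; for larger $\varepsilon_g$, every point of $Q$ satisfies (2). Define

$$L=\ln\frac5\sigma,\qquad K=\frac{M_gR}{\varepsilon_g},\qquad N_0=\frac{M_g^2(R^2+D^2L)}{\varepsilon_g^2}.\tag{4}$$

The method of [2] makes $81M_g^2\bar R^2\varepsilon_g^{-2}\ln(1/\sigma)$ calls and equally many evaluations, where $\bar R^2=\max_{x,y\in Q}V_x(y)$. Since $R\le\bar R$ and $D^2\le2\bar R^2$, the number $N_0$ is at most a constant multiple of this bound.

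In the description of the method and in the proofs, we divide $f$ by $M_f$ and the constraints by $M_g$. Thus $M_f=M_g=1$ and $\varepsilon_f=\varepsilon_g=\varepsilon$. The parameters are

$$\begin{gathered}\delta=\frac{\varepsilon}{215},\qquad\mu=\frac{\delta}{\ln(m+2)},\qquad q=\Big\lceil\log_2\frac D\delta\Big\rceil,\qquad W=2q,\\ T=\Big\lceil\frac{32(R^2+D^2L)}{W\delta^2}\Big\rceil,\qquad N=WT,\qquad h=\frac{R^2}{\delta N},\end{gathered}\tag{5}$$

and a number $H\ge1$ that controls the number of evaluations. Note that $N=O(N_0)$, $N\ge L$, $\mu\le\delta$, and $\delta T\ge\delta+D$.

Add the constraint $g_0\equiv0$ and set

$$G(y)=\mu\ln\sum_{l=0}^me^{g_l(y)/\mu},\qquad p_l(y)=e^{(g_l(y)-G(y))/\mu}.\tag{6}$$

The function $G$ is convex, has the subgradient $\nabla G=\sum_lp_l\nabla g_l$, and satisfies

$$\max\{g,0\}\le G\le\max\{g,0\}+\delta.$$

The method uses a *sampler*, which is constructed below. At a point $y$, it supplies numbers $\hat g_l$ with $|\hat g_l-g_l(y)|\le\mu$ for all $l$, and a random index with distribution $p(y)$.

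**The method.** Steps are grouped into blocks, and blocks into epochs. The method keeps a center $c$, initially $x^1$, and a weight $w$ of the objective, initially $2^{-q}$. Within an epoch, $A$ is the number of steps in the completed blocks, $x$ is the mean of the iterates of these blocks, and $\Gamma=AG(x)$. Every epoch starts with $A=\Gamma=0$ and $x=c$.

A block starts with $z_1=c$ and $a=\max\{1,\lfloor A/H\rfloor\}$. At its step $t=1,2,\dots$, form

$$\bar z_t=\frac{z_1+\dots+z_t}{t},\qquad y_t=\frac{Ax+a\bar z_t}{A+a}.\tag{7}$$

If $t=1$, make an evaluation at $y_1$. Obtain $\hat g$ and an index $l_t$ from the sampler at $y_t$, and make two fresh calls to compute

$$v_t=w\nabla f(z_t,\xi)+\nabla g_{l_t}(y_t,\xi'),\qquad z_{t+1}=\operatorname{Mirr}_{z_t}(hv_t).\tag{8}$$

Define

$$S_t=\Big(1-\frac ta\Big)\Gamma+\frac ta(A+a)G(y_t),\tag{9}$$

and let $\hat S_t$ be the computable quantity obtained by using $\hat g_l$ in place of $g_l(y_t)$. The following rules are then applied.

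- If $\hat S_t\ge41\delta T$, the epoch ends as *nonproductive*. Otherwise, if $A+t=T$, it ends as *productive*.
- If $\|z_{t+1}-c\|>R/\sqrt H$, an *exit* is recorded.
- The block ends if the epoch ends, if an exit is recorded, or if $t=a$.

At the end of a block, update

$$x\leftarrow\frac{Ax+t\bar z_t}{A+t},\qquad A\leftarrow A+t,\qquad c\leftarrow\arg\min_{u\in Q}\{V_c(u)+V_{z_{t+1}}(u)\},\tag{10}$$

and make an evaluation at $x$ to find the new $\Gamma$. The new center equals $\operatorname{Mirr}_c\big((\nabla d(c)-\nabla d(z_{t+1}))/2\big)$, so it costs one mirror step.

After a nonproductive epoch, $w$ is halved. After a productive one, it is replaced by $\min\{1,2w\}$. The method stops after $W$ epochs or $\lceil40H\rceil$ exits, whichever comes first. Hence it makes at most $N$ steps. Numbering all steps consecutively by $k$, we define the output as

$$\bar x=\frac1{\Omega}\sum_kw_kz_k,\qquad\Omega=\sum_kw_k.$$

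**The sampler.** All iterates $z_t$ used in a block lie within $R/\sqrt H$ of its center. If the block has more than one step, then $a\le A/H$. Therefore,

$$\|y_t-y_1\|\le r:=RH^{-3/2},\qquad\|y_t-y_{t-1}\|\le 2r/t\quad(t\ge2).\tag{11}$$

For $y,y'\in Q$, draw $U$ uniformly from $[0,1]$ and use one call to compute

$$Z_l(y,y')=\langle\nabla g_l(y+U(y'-y),\xi),\,y'-y\rangle.\tag{12}$$

Integration along the segment shows that the conditional mean of $Z_l(y,y')$ is $g_l(y')-g_l(y)$. Also, $|Z_l(y,y')|\le\|y'-y\|$.

In this section and the next, we take $H=(R/\mu)^{2/3}$, so that $r=\mu$. Then $\hat g_l=g_l(y_1)$ has the required accuracy throughout the block. Moreover, $Y=g_l(y_1)+Z_l(y_1,y_t)$ has conditional mean $g_l(y_t)$ and lies in $[\hat g_l-2\mu,\hat g_l+2\mu]$.

The index is generated by repeating the following trial until acceptance. Propose $l$ with probability proportional to $e^{\hat g_l/\mu}$. Draw a Poisson variable $P$ with mean 4, generate fresh estimates $Y_1,\dots,Y_P$, and accept $l$ with probability

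$$\prod_{i=1}^P\frac{Y_i-\hat g_l+2\mu}{4\mu}.\tag{13}$$

Since $Es^P=e^{4(s-1)}$, the conditional mean of (13) given $l$ is $\exp\big((g_l(y_t)-\hat g_l)/\mu-2\big)$. Thus the accepted index has exactly the distribution $p(y_t)$.

**Theorem 1.** *Under conditions (3), the method finds an $(\varepsilon_f,\varepsilon_g,\sigma)$-solution of problem (1) using $O(N_0)$ calls and*

$$O\Big(\big(K\ln(m+2)\big)^{2/3}\ln^2N_0\Big)$$

*evaluations. The constants in both bounds are absolute.*

**Proof.** We use two standard facts. The first is the mirror step inequality [8]: for $z^+=\operatorname{Mirr}_z(hv)$ and $u\in Q$,

$$h\langle v,z-u\rangle\le V_z(u)-V_{z^+}(u)+h^2\|v\|_*^2/2.$$

The second is the maximal Azuma–Hoeffding inequality (see [9]). For at most $N$ martingale differences bounded by $b$ in absolute value, the probability that some partial sum exceeds $b\sqrt{2NL}$ is at most $e^{-L}$.

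*Step 1: the cost.* A block makes two evaluations. At most $\lceil40H\rceil+W$ blocks end by an exit or together with an epoch. Any other block raises $A$ from 0 to 1 or multiplies it by at least $1+1/(2H)$. There are $O(H\ln T)$ such blocks per epoch, and $W=O(\ln N)$. The total number of blocks is therefore $O(H\ln^2N)$.

A trial with $P=0$ is always accepted. Hence the number of estimates $Y_i$ used in one step is at most the sum of independent Poisson variables up to the first zero. These dominating sums can be taken independent for different steps, and they have a finite exponential moment. By the Chernoff bound, their total is at most $CN$, for an absolute constant $C$, with probability at least $1-e^{-N}\ge1-\sigma/5$. We abort the run if this limit is exceeded, which makes the bound on calls deterministic. The rest of the proof concerns the run without this cutoff.

*Step 2: the constraint within an epoch.* Let $\ell_t(u)=G(y_t)+\langle\nabla G(y_t),u-y_t\rangle$ and $S_0=\Gamma$. By (9),

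$$a(S_t-S_{t-1})=t(A+a)G(y_t)-(t-1)(A+a)G(y_{t-1})-AG(x),$$

where the middle term is absent for $t=1$. Replacing $G$ by $\ell_t$ can only increase the right-hand side. Its coefficients sum to $a$, and (7) gives

$$t(A+a)y_t-(t-1)(A+a)y_{t-1}-Ax=az_t.$$

Since $\ell_t$ is affine,

$$S_t-S_{t-1}\le\ell_t(z_t)\le G(z_t)\le\delta+D\le\delta T.\tag{14}$$

Next, $Ax+t\bar z_t=(1-t/a)Ax+(t/a)(A+a)y_t$. By convexity, the value of $\Gamma$ after update (10) is at most the last $S_t$ of the block. We also have $S_t\ge0$ and

$$|\hat S_t-S_t|\le\frac ta(A+a)\mu\le(A+t)\mu\le\delta T.$$

Let $S^{(j)}$ be the last value of (9) in epoch $j$, including an unfinished final epoch. Before the last step of an epoch, the current value of $S$ is at most $42\delta T$. Together with (14), these observations give

$$0\le S^{(j)}\le43\delta T,\qquad S^{(j)}\le\sum_{k\in\text{epoch }j}\ell_k(z_k),\qquad T_jG(x^{(j)})\le S^{(j)}.\tag{15}$$

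Here $T_j$ is the number of steps of the epoch, and $x^{(j)}$ is the mean of its iterates. For a nonproductive epoch, we have in addition $S^{(j)}\ge40\delta T$.

*Step 3: the gain from an exit.* Consider a block with center $c$, final point $z=z_{t+1}$, and next center $c^+$. Since $\|v_i\|_*\le2$,

$$h\sum_{i=1}^t\langle v_i,z_i-u\rangle\le V_c(u)-V_z(u)+2h^2t.$$

The function $V_c+V_z$ differs from $2d$ by an affine function. The optimality condition for $c^+$ and strong convexity yield

$$V_c(u)+V_z(u)\ge V_c(c^+)+V_z(c^+)+2V_{c^+}(u)\ge\tfrac14\|z-c\|^2+2V_{c^+}(u).$$

Consequently,

$$V_c(u)-V_z(u)\le2V_c(u)-2V_{c^+}(u)-\tfrac14\|z-c\|^2.$$

Let $X$ be the number of exits. Summing over the blocks, we obtain, for all $u\in Q$,

$$\sum_k\langle v_k,z_k-u\rangle\le\frac{2R^2}h+2hN-\frac{XR^2}{4Hh}\le3\delta N-\frac{X}{4H}\delta N.\tag{16}$$

*Step 4: the stopping rule.* Let $W_-$ be the number of nonproductive epochs, and let $W_1$ be the number of productive epochs with weight 1. We claim that

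$$\Pi:=\sum_jS^{(j)}+\frac X{4H}\delta N\ge10\delta N-40\delta TW_1.\tag{17}$$

This is immediate if $X\ge40H$. Otherwise, all $W=2q$ epochs were completed. The weight starts at $2^{-q}$ and never exceeds 1, so at most $W_-+q$ productive epochs have weight less than 1. Thus $W\le2W_-+q+W_1$, which implies $W_-\ge W/4-W_1$. Each nonproductive epoch contributes at least $40\delta T$ to $\Pi$, and (17) follows.

*Step 5: the accuracy.* Conditionally on the history before $l_k$ is drawn, the mean of $v_k$ is $w_k\nabla f(z_k)+\nabla G(y_k)$. The centered variables $\langle v_k,z_k-x_*\rangle$ are bounded by $4D$; we extend them by zeros after the method stops. By (5), $4D\sqrt{2NL}\le\delta N$. Hence, with probability at least $1-\sigma/5$, replacing $v_k$ by its conditional mean in (16) at $u=x_*$ adds at most $\delta N$.

Put $F=\sum_kw_k(f(z_k)-f_*)$. We use the convexity of $f$, the inequality

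$$\langle\nabla G(y_k),z_k-x_*\rangle=\ell_k(z_k)-\ell_k(x_*)\ge\ell_k(z_k)-\delta,$$

and (15) to conclude that $F+\Pi\le5\delta N$. In what follows, we need only

$$F+\Pi\le6\delta N.\tag{18}$$

By (17), $F\le-4\delta N+40\delta TW_1$. Since $TW_1\le\Omega$,

$$f(\bar x)-f_*\le F/\Omega\le40\delta\le\varepsilon.$$

It remains to bound the constraint. Let $w^{(j)}$ be the weight in epoch $j$. If no weight exceeded $w^{(1)}\le\delta/D$, we would have $W_1=0$ and $F\ge-\delta N$, contrary to the bound on $F$. So some productive epoch has weight $w^{(1)}$.

Let $\Sigma$ be the sum of the weights of the productive epochs. Then $w^{(1)}\le\Sigma\le\Omega/T$. Summing the inequalities

$$w^{(j+1)}\le\tfrac12w^{(j)}+\tfrac32w^{(j)}\,\mathbf 1[j\text{ is productive}]$$

gives $\sum_jw^{(j)}\le2w^{(1)}+3\Sigma\le5\Omega/T$. By (15),

$$g(\bar x)\le G(\bar x)\le\frac1\Omega\sum_jw^{(j)}T_jG(x^{(j)})\le5\cdot43\,\delta=\varepsilon.$$

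The total probability of failure is at most $2\sigma/5$. ∎

## 3. THE PRIMAL–DUAL PROPERTY

The dual function of problem (1) is

$$\varphi(\lambda)=\min_{u\in Q}\Big\{f(u)+\sum_{l=1}^m\lambda_lg_l(u)\Big\},\qquad\lambda\ge0.$$

Following [2, 4], we recover the multipliers by counting how often each constraint was used. In the original scaling,

$$\bar\lambda_l=\frac{M_f}{M_g\Omega}\,\#\{k:\ l_k=l\},\qquad l=1,\dots,m.$$

No further calls or evaluations are required.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\sigma$,*

$$f(\bar x)-\varphi(\bar\lambda)\le\varepsilon_f,\qquad g(\bar x)\le\varepsilon_g.$$

**Proof.** Put $\bar v_k=w_k\nabla f(z_k)+\nabla g_{l_k}(y_k)$ and $\Delta_k=\bar v_k-v_k$. The vectors $\Delta_k$ are martingale differences with $\|\Delta_k\|_*\le4$. As in [8], introduce the auxiliary sequence $u_1=x^1$, $u_{k+1}=\operatorname{Mirr}_{u_k}(\delta\Delta_k/16)$. For all $u\in Q$,

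$$\sum_k\langle\Delta_k,u_k-u\rangle\le16R^2/\delta+\delta N/2\le\delta N.$$

Each of the following inequalities fails with probability at most $\sigma/5$:

$$\sum_k\langle\Delta_k,z_k-u_k\rangle\le\delta N,$$

$$\sum_k\langle\nabla G(y_k)-\nabla g_{l_k}(y_k),z_k-y_k\rangle\le\delta N,$$

$$\sum_k\big(G(y_k)-g_{l_k}(y_k)\big)\le\mu\big(N\ln(m+1)+L\big)\le2\delta N.$$

The first two follow from the Azuma–Hoeffding inequality. For the third, note that $G-g_l=\mu\ln(1/p_l)$ and apply Markov's inequality to $\prod_k[(m+1)p_{l_k}(y_k)]^{-1}$, which is a stopped martingale with mean 1.

Suppose that all three hold. The first one, the bound for the auxiliary sequence, and (16) give

$$\sum_k\langle\bar v_k,z_k-u\rangle\le5\delta N-\frac X{4H}\delta N\qquad\text{for all }u\in Q.$$

On the other hand, by convexity,

$$\langle\bar v_k,z_k-u\rangle\ge w_k(f(z_k)-f(u))-g_{l_k}(u)+\big[g_{l_k}(y_k)+\langle\nabla g_{l_k}(y_k),z_k-y_k\rangle\big].$$

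By the other two inequalities, the brackets sum to at least $\sum_k\ell_k(z_k)-3\delta N$. Using (15) and (17), we find

$$\Omega\Big(f(\bar x)-f(u)-\sum_l\bar\lambda_lg_l(u)\Big)\le8\delta N-\Pi\le40\delta\,\Omega.$$

Maximization over $u$ bounds the duality gap. The bound on $g(\bar x)$ holds on the event of Theorem 1, and the failure probabilities add up to at most $\sigma$. ∎

## 4. THE TRADE-OFF BETWEEN EVALUATIONS AND SUBGRADIENTS

With fewer evaluations, the values $g_l(y_1)$ become outdated within a block. However, the path $y_1,y_2,\dots$ is short by (11), and the constraints can be followed along it by means of (12). Below, $\tilde O$ hides powers of $\ln(mN_0/\sigma)$.

**Theorem 3.** *Let conditions (3) hold, and let $1\le H\le K^{2/3}$. Then an $(\varepsilon_f,\varepsilon_g,\sigma)$-solution can be found using $O(H\ln^2N_0)$ evaluations and*

$$\tilde O\Big(\frac{mK^2}{H^2}+\frac{K^4}{H^3}\Big)$$

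*calls. For $m\ge K^2/H$, the number of calls is $\tilde O(mK^2/H^2)$.*

**Proof.** We run the method of Section 2 with the given $H$ and change only the sampler. Now $\mu\le r\le R$. By (11), the length of the path $y_1,y_2,\dots$ in a block is at most $\Lambda=2r\ln N$. Put

$$\Theta=C\ln(mN/\sigma),\qquad\nu=64\Lambda\Theta/\mu^2,$$

where $C$ is a sufficiently large absolute constant.

At the start of a block, set $\tilde y=y_1$ and $\hat g_l=g_l(y_1)$. Whenever $s=\|y_t-\tilde y\|$ exceeds $\mu/2$, add to each $\hat g_l$ the mean of $\lceil\nu s\rceil\le2\nu s$ fresh variables $Z_l(\tilde y,y_t)$, and then set $\tilde y=y_t$.

For a given constraint and block, this takes at most $2\nu\Lambda$ calls. Each call contributes to $\hat g_l-g_l(\tilde y)$ a martingale difference bounded by $2/\nu$. With probability at least $1-2e^{-\Theta}$, the absolute value of this error therefore never exceeds

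$$\frac2\nu\sqrt{4\nu\Lambda\Theta}=\frac\mu2.$$

A union bound over the constraints and the at most $N$ blocks shows that, with probability at least $1-\sigma/5$, we always have $|\hat g_l-g_l(y_t)|\le\mu$.

In (13), take for $Y$ the mean of $\lceil8r^2\Theta/\mu^2\rceil$ fresh variables $g_l(y_1)+Z_l(y_1,y_t)$, projected onto $[\hat g_l-2\mu,\hat g_l+2\mu]$. Before projection, its distance from $g_l(y_t)$ is at most $2r$, and it exceeds $\mu$ with probability at most $2e^{-\Theta}$. When $\hat g_l$ is accurate, projection thus creates a bias of at most $4re^{-\Theta}$.

The acceptance probability of a trial then changes by at most $4re^{-\Theta}/\mu$. The expected number of trials is at most $e^4$. Hence the distribution of the accepted index is within total variation distance $4e^4re^{-\Theta}/\mu$ of $p(y_t)$. Since $rD/(\mu\delta)\le N\ln(m+2)$, this distance is at most $\delta/(2D)$ for large $C$.

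Steps 2–4 of the proof of Theorem 1 use only the accuracy of $\hat g$. In Step 5, the conditional mean of $\langle v_k,z_k-x_*\rangle$ changes by at most $\delta$. Thus (18) remains valid, and it implies (2).

By Step 1, there are $O(H\ln^2N)$ blocks and $O(N)$ estimates $Y$. The number of calls is

$$O\big(H\ln^2N\cdot m\nu\Lambda+Nr^2\Theta/\mu^2\big).$$

It remains to substitute $r^2/\mu^2=\tilde O(K^2/H^3)$ and $N=\tilde O(K^2)$. The failure probability is at most $3\sigma/5$. ∎

For the lower bounds, take the Euclidean norm, $d(x)=\|x\|_2^2/2$, and $Q=\{x\ge0:\|x\|_2\le1\}$. Let $M_f=M_g=1$ and $\varepsilon_g=\varepsilon$, so that $K=1/(\sqrt2\,\varepsilon)$.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $H$ be an integer with $1\le H\le c_0K^{2/3}$, and let the dimension be sufficiently large. Suppose that a randomized method makes at most $H$ evaluations and at most $N'$ calls, and finds an $(\varepsilon,\varepsilon,1/2)$-solution of every problem (1) on this set under conditions (3). Then:*

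*(a) $N'\ge c_0mK/\sqrt H$, even if the method has to work only for independent identically distributed $\xi$;*

*(b) $N'\ge c_0mK^2/H^2$, provided that $m\ge2K^2$.*

**Proof.** *The problem.* Put

$$J=8H,\qquad\gamma=\tfrac14J^{-3/2},\qquad\alpha=\varepsilon/\gamma.$$

For small $c_0$, we have $\alpha\le1/50$. Index the coordinates by triples $(j,i,l)$ with $j\le J$, $i\le n_0$, and $l\le m$, where $n_0$ is large. For each $j$, draw a label $i_j$ and an index $l_j$ uniformly, all independently. Let $u_j(x)=x_{j,i_j,l_j}$ and $u_0=J^{-1/2}$. Define $f\equiv0$ and

$$\psi_j=\alpha(u_{j-1}-u_j-\gamma),\qquad g_l=\max\big(\{0\}\cup\{\psi_j:\ l_j=l\}\big).$$

We call $\psi_j$ the $j$th link. The selected subgradient of $g_l$ is zero where $g_l=0$, and otherwise it is the gradient of the first maximal link. Its norm is at most $\sqrt2\,\alpha$.

The point with $u_1=\dots=u_J=J^{-1/2}$ and all other coordinates zero is feasible. If $u_J(x)\le\gamma$, then some difference $u_{j-1}-u_j$ is at least $3\gamma$, and so $g(x)\ge2\varepsilon$. Finally, if $u_{j-1}(x)\le\gamma$, then link $j$ affects neither the values nor the selected subgradients at $x$.

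*A truncated experiment.* Divide the interaction into at most $4H$ phases. In phase $s$, answers are computed using only links $1,\dots,2s$. A phase ends after one evaluation, after $B$ calls, or after a call that is a *hit*. We now specify $B$, the answers, and the hits. In both cases, we show that a phase contains a hit with conditional probability at most $1/8$.

For (a), the answer to a call is the subgradient divided by $2\alpha$ if an independent coin with success probability $2\alpha$ succeeds, and zero otherwise. A hit is a call with a successful coin and $l\in\{l_{2s-1},l_{2s}\}$. Before a hit, the answers coincide with those computed without the two newest links, and the latter answers are independent of $l_{2s-1},l_{2s}$. So a hit has probability at most $4\alpha B/m$. We take $B=\lfloor m/(32\alpha)\rfloor$.

For (b), a hit is a call at $(l,x)$ with $l=l_{2s}$ and $u_{2s-1}(x)>\gamma$. It is answered without noise. For any other call, let $b^-$ be the subgradient of $g_l$ computed from links $1,\dots,2s-2$. Let $b^+$ be the subgradient that links $1,\dots,2s-1$ would give if $l_{2s-1}$ were equal to $l$. The answer is

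$$b^-+\frac{\zeta}{6\alpha}(b^+-b^-),\qquad\zeta\in\{-1,1\},\qquad E\zeta=6\alpha\,\mathbf 1[l=l_{2s-1}].$$

It is unbiased for the truncated problem, and its norm is at most 1.

Condition on the history before the phase, on links $1,\dots,2s-2$, and on $i_{2s-1}$. Then $b^\pm$ are determined by the query. To bound the probability of a first hit, we may answer all calls by the displayed formula.

If all signs $\zeta$ were fair, the queries would be independent of $l_{2s-1},l_{2s}$. A point of $Q$ has at most $\gamma^{-2}$ coordinates exceeding $\gamma$, and $m\ge\varepsilon^{-2}$. A hit would thus have probability at most

$$B\gamma^{-2}/m^2\le\alpha^2B/m.$$

With fair signs, the expected number of calls with $l=l_{2s-1}$ is at most $B/m$. Each contributes $-\frac12\ln(1-36\alpha^2)\le36\alpha^2$ to the Kullback–Leibler divergence of the fair experiment from the biased one. By Pinsker's inequality, the true probability of a hit is at most

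$$\alpha^2B/m+\sqrt{18\alpha^2B/m}.$$

This is less than $1/8$ for $B=\lfloor m/(2000\alpha^2)\rfloor$. In both cases, $B\ge1$.

*Conclusion.* Suppose that $N'\le HB$. Then at most $2H$ phases end without a hit. The expected number of hits is at most $H/2$, so there are fewer than $2H$ hits with probability at least $3/4$. In that event, the method stops before the last phase is completed.

During phase $s$, the labels $i_{2s},\dots,i_J$ are conditionally uniform given the transcript. Hence a point queried or returned in that phase has $u_j>\gamma$ for some $j\ge2s$ with probability at most $\gamma^{-2}/n_0$. For large $n_0$, the probability that this ever happens is at most $1/8$. Outside this event, truncation changes none of the queried values and subgradients, and the output satisfies $u_J\le\gamma$.

In case (a), the actual oracle applies the same coins to the full problem. In case (b), it follows the truncated experiment until the truncated and full problems first disagree at a query, or until all phases end, and from that query on it returns exact subgradients. For every fixed choice of the links, both oracles satisfy (3).

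The method therefore returns a point with $g\ge2\varepsilon$ with probability at least $5/8$, averaged over the links. This contradiction shows that $N'>HB$. Substituting $\alpha=4\varepsilon(8H)^{3/2}$ proves both assertions. ∎

By (a), a method with at most $c_0K^{2/3}$ evaluations needs a number of calls of order at least $mK^{2/3}$. So, on this set and among methods with $O(N_0)$ calls, the number of evaluations in Theorem 1 is optimal up to logarithms once $m\ge CK^{4/3}\ln(1/\sigma)$ with a sufficiently large $C$. By (b), Theorem 3 is optimal up to logarithms for $m\ge2K^2$ and $H\le c_0K^{2/3}$.

## 5. CONCLUDING REMARKS

Remarks 1–3 relate the results to earlier work, and Remark 4 lists their limitations.

**Remark 1.** The switching methods [2–4] test the constraints at every step; in [4], the test may be approximate. Theorem 1 reduces the number of evaluations from order $K^2$ to $\tilde O(K^{2/3})$. The stochastic duality gap bound in [4] also contains a regularity constant of the dual norm, which is absent from Theorem 2.

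Methods for expectation constraints, such as [10–12], use sampled constraint values. By (12), a sample of the whole constraint vector can be simulated with $m$ calls after a single evaluation. Taking about $K^2$ such samples corresponds to the endpoint $H=1$ of Theorem 4(b).

**Remark 2.** The closest results use acceleration with a ball optimization oracle [13]. For minimizing the maximum of $m$ Lipschitz convex functions in Euclidean space, the term $mK^{2/3}$ and a matching lower bound, up to logarithms, were obtained in [5]. The total bound $\tilde O(mK^{2/3}+K^2)$ was proved in [6]. An acceleration scheme covering the simplex was developed in [7].

The combination of the smoothing (6) with rejection sampling near an evaluated point is taken from [5]. The chain of links in Theorem 4 is modeled on the lower bound there. Theorem 1 adds functional constraints with no dependence on the multipliers, arbitrary proximity functions, the use of stochastic subgradients alone inside a block, and the absence of additional logarithms in the number of calls. We know of no earlier counterpart of the trade-off in Theorems 3 and 4(b).

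**Remark 3.** Several other devices have precedents.

- Inner stochastic steps within an accelerated scheme occur in gradient sliding [14].
- Queries at running averages occur in [15] and [7].
- Shortening an update as in (10) is related to the momentum damping of [16].
- Moving the center only part of the way resembles the Lookahead method [17] and the averaging of centers in [7].
- Formula (13) is a Poisson estimator [18]. Its combination with gradient estimates along a path is used for sampling in [19].
- The multiplicative change of the weight is related to the exponential potentials of [20].

**Remark 4.** The constants have not been optimized and are much larger than the constant in [2]. The method needs $R$ and $D$ in advance. An evaluation must return all $m$ values, and not only their maximum. We do not claim that the number of evaluations is optimal for small $m$. The oracle in Theorem 4(b) depends on the history, which (3) permits; for independent identically distributed noise, we have proved only bound (a).

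**Example 1.** Consider minimizing $\Phi=\max_lf_l$ on $Q$ to accuracy $\varepsilon$, where the convex functions $f_l$ have stochastic subgradients bounded by $M$. This is problem (1) in the variables $(x,s)\in Q\times[-D,0]$, with objective $s$ and constraints

$$f_l(x)-\Phi(x^1)-Ms\le0.$$

Use the norm $(\|x\|^2+s^2)^{1/2}$ and the proximity function $d(x)+s^2/2$. This changes the parameters only by constant factors. For fixed $\sigma$ and $K=MR/\varepsilon\ge2$, Theorem 1 gives

$$O\Big(m\big(K\ln(m+2)\big)^{2/3}\ln^2K+K^2\Big)$$

queries to individual functions. Thus the bound of [6] holds for every proximity function, and its second term needs no logarithmic factor.

**Example 2.** Let each constraint, or each $f_l$ in Example 1, be the mean of $S\le K^2$ convex components with uniformly bounded subgradients. An evaluation costs $mS$ component queries, and a call costs one. Theorem 3 with $H=(K^2/S)^{1/3}$ gives the total

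$$\tilde O\big(m(SK)^{2/3}+SK^2\big).$$

For the Euclidean minimax version of this problem, known as group distributionally robust optimization, the bound of [21] is $\tilde O(mSK^{2/3}+K^2)$. When $m\ge S^{1/3}K^{4/3}$, the new bound is smaller by the factor $S^{1/3}$, up to logarithms.
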